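\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\eps}{\varepsilon}

\title{The price of set improvement:\\ how many policies does the worst case reward require?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many policies an agent must learn in advance in order to be $\eps$-optimal on every reward that is linear in $d$ known features. The standard ways to compose policies, such as generalized policy improvement, are \emph{set improving}: they never do worse than a constituent. We show that this guarantee can have a doubly exponential price. Fix the discount, the number of actions and a small $\eps$. With one-hot features and bounded rewards, every set improving rule that acts on the successor features of the states it visits needs $2^{\Omega(d)}$ policies, however they are chosen. A different rule, which reads the same data, needs $O(\log d)$ policies in every MDP. With features and tasks in the Euclidean ball, the two counts are $2^{\Theta(1/\eps^2)}$ and $\mathrm{poly}(1/\eps)$, the latter in any dimension and for any number of states. The new rule forecasts optimal values from the tasks already solved, and its set is built by repeatedly solving a task on which it fails. The analysis rests on a new contraction property: the Bellman optimality operator contracts the complexity of learning values as functions of the reward. We also prove that the logarithm is necessary, that our exponent of $1/\eps$ is asymptotically optimal as the number of actions grows, and that training tasks fixed in advance must be exponentially many under any such rule.
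\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent that will face many rewards in one environment can prepare by learning a set of policies. When a new reward arrives, it combines these policies instead of learning again. The approach is only attractive if the set is small. In this paper we ask how large the set has to be for the agent to be nearly optimal on the worst possible reward.

\citet{zahavy2021} split the design of such an agent into two choices: $(i)$ which policies to learn, and $(ii)$ how to compose them. For $(i)$ they proposed to train repeatedly on the current worst case reward. For $(ii)$ they introduced \emph{set improving policies} (SIPs), the compositions that match or beat every constituent on every task. These include the set-max policy (SMP), which follows the best constituent, and generalized policy improvement \citep[GPI]{barreto2017}. Both are computed from the successor features (SFs) of the constituents.

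We find that training on adversarial rewards is essential, and that set improvement is the obstacle. We study all \emph{local} rules, which use the SFs of the states visited so far and have no other model of the environment. Among local rules that are set improving, none escapes the exponential growth of the SMP. We then give a local rule that treats the solved tasks as training data. At the current state it forecasts the optimal value of each action for the new task, and it acts greedily. Our main result is that an adversary can make this rule fail only a few times, provided each task on which it fails is solved and added to the set. Table~\ref{tab} compares the two approaches. If the training tasks are instead fixed in advance, as in the random and orthogonal baselines of \citet{zahavy2021}, every local rule again needs $2^{\Omega(d)}$ policies in the tabular setting.

\begin{table}[h]
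\centering
\begin{tabular}{lcc}
\toprule
 & Tabular ($\eps$ small and fixed) & Euclidean ($d$ large)\\
\midrule
Best set improving rule, best possible set & $2^{\Theta(d)}$ & $2^{\Theta(1/\eps^2)}$\\
Best local rule, tasks supplied by an adversary & $\Theta(\log d)$ & $\Omega(\eps^{-p_0})$ and $O(\eps^{-p})$\\
\bottomrule
\end{tabular}
\caption{Policies needed for regret $\eps$ on all tasks, with discount $\gamma$ and number of actions $A$ fixed. Here $p_0=\ln A/\ln(1/\gamma)$, and $p/p_0\to1$ as $A\to\infty$. The two settings are defined in Section~\ref{sec:prelim}.}
\label{tab}
\end{table}

The upper bounds make no assumption on the dynamics or the number of states, and they tolerate approximation errors. They count the policies that are learned and stored. They do not bound the cost of searching for a bad reward, although on a stream of tasks we obtain an average guarantee with no search. They are exponential in the horizon, which we show to be unavoidable.

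\noindent{\bf Related Work.} The general guarantee for GPI is in terms of the distance to the nearest solved task \citep{barreto2017}, so it calls for a net of tasks of size exponential in $d$. Policy caches \citep{nemecek2021} and optimistic linear support \citep{alegre2022} choose the tasks adaptively. Theorem~\ref{thm:sip} shows that no choice of tasks can make GPI efficient in general. \citet{alver2022} show that $d$ policies suffice under independence assumptions on the features. The option keyboard basis of \citet{alegre2025} can be smaller than a coverage set, but it also trains a meta-policy across tasks, so it is not a local rule.

Predicting optimal values across tasks is the idea behind universal value functions \citep{schaul2015,borsa2019}. The closest guarantee we know is due to \citet{amani2022}, who bound the number of planning calls on an adversarial task sequence. They assume a linear MDP and a completeness condition that makes value backups linear in known task features. We need neither assumption. \citet{grimm2020} and \citet{letcher2026} study what value functions reveal about the transition kernel. Our rule never identifies the kernel or looks at another state.

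Our proofs draw on online learning. We use mistake-driven learning \citep{littlestone1988}, sequential Rademacher complexity and chaining \citep{rakhlin2015}, the associated potential method \citep{rakhlin2012}, and the conversion of a mistake bound into a cover \citep{bendavid2009}. Answering all queries from a few on which one erred is also the principle of private multiplicative weights \citep{hardt2010}. Known sequential contraction inequalities lose logarithmic or constant factors \citep{rakhlin2015,block2021}. Either loss would overwhelm a discount close to one, so we prove an inequality whose constant tends to one. We also use the trajectory trees and sparse sampling of \citet{kearns1999,kearns2002}. For planning with a single reward and a simulator, a cost polynomial in $1/\eps$ was obtained by \citet{beck2023}.

\section{Preliminaries}\label{sec:prelim}

A Markov decision process (MDP) has a finite or countable state space, at most $A\ge2$ actions per state, a transition kernel $P$, an initial distribution $D$ and a discount $\gamma\in(0,1)$. Each transition has a feature vector $\phi(s,a,s')$ in a known bounded set $\Phi\subset\mathbb{R}^d$. A task is a vector $w$ in a known set $\W$, and its reward is $w\cdot\phi(s,a,s')$. We assume $|w\cdot x|\le1$ for all $w\in\W$ and $x\in\Phi$. The SFs of a stationary, possibly stochastic policy $\pi$ are
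\[
\psi^\pi(s,a)=(1-\gamma)\,\E\Big[\sum\nolimits_{h\ge0}\gamma^h\phi(s_h,a_h,s_{h+1})\,\Big|\,s_0=s,\ a_0=a,\ \pi\Big],
\]
and $\psi^\pi$ is their average over $s\sim D$ and $a\sim\pi(s)$. The value of $\pi$ is $v^\pi_w=w\cdot\psi^\pi$. We write $Q^*_w$, $V^*_w$ and $v^*_w$ for the optimal action values, state values and initial value. All lie in $[-1,1]$.

Two settings serve as examples. In the \emph{tabular setting}, $\Phi$ is the probability simplex and $\W=[-1,1]^d$, with $d\ge2$. This covers all bounded rewards on $d$ states, state-action pairs or clusters of states. In the \emph{Euclidean setting}, $\Phi$ and $\W$ are the unit $\ell_2$ ball. This is the setting of \citet{zahavy2021}, after features in $[0,1]^d$ are divided by $\sqrt d$; one-hot features need no rescaling.

Let $\F$ be a class of functions from $\W$ to $[-1,1]$, and let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. A sequence is \emph{predictable} if its $t$-th term is a function of $\sigma_1,\dots,\sigma_{t-1}$. The sequential Rademacher complexity of $\F$, and its growth constant of order $p$, are
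\[
\Rad_T(\F)=\sup_{(w_t)\text{ predictable}}\E\sup_{f\in\F}\sum_{t=1}^T\sigma_tf(w_t),
\qquad
|\F|_p=\sup_{T\ge1}\frac{\Rad_T(\F)}{T^{1-1/p}}.
\]
The one-step rewards form the class $\F_0=\{w\mapsto w\cdot x: x\in\Phi\}$. The features enter our main bound only through a number $\kappa>0$ such that
\[
\Rad_T(\F_0)\le\sqrt{\kappa T}\qquad\text{for all }T.
\]
Recall the maximal inequality: if $u^1,\dots,u^N$ are predictable and bounded by $c$ in absolute value, then
\begin{equation}\label{eq:max}
\E\max_{i\le N}\sum\nolimits_{t\le T}\sigma_tu^i_t\le c\sqrt{2T\ln N}.
\end{equation}
It gives $\kappa=2\ln d$ in the tabular setting. In the Euclidean setting $\kappa=1$, because $\E\|\sum_t\sigma_tw_t\|_2^2\le T$. One can always take $\kappa=d$: by John's theorem, the span of $\Phi$ has coordinates in which features have norm at most $\sqrt d$ and tasks have norm at most $1$.

\section{Composing policies with a local rule}

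Let $\Pi^n=\{\pi^1,\dots,\pi^n\}$ be a set of policies with SFs $\psi^i$. If $\pi^i$ was trained on a task, we denote that task by $w_i$.

\begin{definition}[Local rule]
A \emph{local rule} chooses a distribution over actions as a function of the task $w$, the training tasks, the trajectory so far, the vectors $\psi^i$, and the values of $\pi^i(s)$ and $\psi^i(s,\cdot)$ at the states $s$ visited so far. It may be given estimates in place of the SFs. Its \emph{regret} $\Reg(\Pi^n,w)$ is $v_w^*$ minus its value on $w$, and its \emph{worst case regret} is $\sup_{w\in\W}\Reg(\Pi^n,w)$.
\end{definition}

The SMP follows the policy that maximizes $w\cdot\psi^i$, and GPI plays $\arg\max_a\max_iw\cdot\psi^i(s,a)$. Both are local. Some such restriction is necessary, since a rule that knows the kernel can plan and needs no policies.

\begin{definition}[Set improving rule]
A local rule is \emph{set improving} if, given exact SFs, its value is at least $\max_iv^{\pi^i}_w$ for every finite MDP, every set of policies and every task. It is \emph{$(\delta,\eta)$-set improving} if its value is at least $\max_iv_w^{\pi^i}-\eta$ for every finite MDP with $A=2$, every set and every task, whenever its SF estimates have $\ell_1$ error at most $\delta$.
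\end{definition}

The first notion says that the rule always produces a SIP. The second lets the rule be tailored to two actions and only asks for approximate improvement. SMP and GPI satisfy the first, and in both settings they satisfy the second with $\eta=2\delta/(1-\gamma)$. We begin with what the simplest of these rules achieves. All proofs are in Appendix~\ref{app:proofs}.

\begin{lemma}[Sets for the SMP]\label{lem:smp}
Every MDP has a set of policies whose SMP has worst case regret at most $\eps$, of size at most $\lceil2/\eps\rceil^d$ in the tabular setting and $\exp\big(C\ln A/((1-\gamma)\eps^2)\big)$ in the Euclidean setting. Here $C$ is an absolute constant.
\end{lemma}

\citet{zahavy2021} observed that the SMP is the weakest SIP. In the worst case, the others need exponentially many policies too.

\begin{theorem}[The price of set improvement]\label{thm:sip}
Let $k\ge1$ and $d\ge4k+1$. There is an MDP with $A=2$, $O(k)$ states and one-hot features in which the following hold for every set of $n$ policies with exact SFs.
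\begin{enumerate}
\item[(a)] If $n<\frac12e^{k/288}$, every set improving rule has worst case regret at least $\gamma^2/16$ in the tabular setting, and at least $\gamma^2/(32\sqrt k)$ in the Euclidean setting.
\item[(b)] If $n<\frac12e^{\delta^2k/2}$, every $(\delta,\gamma^2/16)$-set improving rule has worst case regret at least $\gamma^2/16$ in the tabular setting.
\end{enumerate}
\end{theorem}

Lemma~\ref{lem:smp} and Theorem~\ref{thm:sip} give the first row of Table~\ref{tab}. The difficulty is that a set improving rule cannot commit to an action unless some constituent shows that the action is good. Our rule drops this requirement.

\begin{definition}[Forecast-greedy policy]
A \emph{forecaster} $\hat f$ maps a list of pairs $(w_i,y_i)$ and a task $w$ to a number in $[-1,1]$. Given estimated SFs $\hat\psi^i$, put $y_i(s,a)=w_i\cdot\hat\psi^i(s,a)$. The \emph{forecast-greedy policy} (FGP) is
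\[
\pi^{\mathrm{FGP}}_{\Pi^n}(s;w)=\arg\max_a\hat f\big((w_i,y_i(s,a))_{i\le n};\,w\big),
\]
with ties broken in a fixed way. Task $w_i$ is \emph{solved to accuracy $\delta$} if $|y_i(s,a)-Q^*_{w_i}(s,a)|\le\delta$ for all $(s,a)$.
\end{definition}

The FGP is local, and it reads only one number per policy and action. We use the forecaster built in Lemma~\ref{lem:forecast}, which depends on $\gamma,A,\Phi,\W$ and $\delta$ but not on the dynamics.

\noindent{\bf Problem formulation.} We seek a small set on which a local rule has worst case regret at most $\eps$. Such a set is also within $\eps$ of optimal for the criterion of \citet{zahavy2021}, which is the worst case \emph{value}. Regret is the more demanding criterion. Indeed, for a finite MDP and a compact convex $\W$, the minimax theorem shows that a single stochastic policy already attains the best worst case value.

\section{An iterative method to construct a forecast-greedy policy}

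Algorithm~\ref{alg} keeps the outer loop of \citet{zahavy2021}: find a reward on which the current composition does badly, solve it, and add the solution to the set. The reward need not be the worst one. Any task with regret above $\eps$ will do, and it may be chosen by an adversary who knows the MDP.

\begin{algorithm}[h]
\caption{FGP worst case iteration}\label{alg}
\begin{algorithmic}
\STATE \textbf{Initialize:} $\Pi^0\leftarrow\emptyset$, $n\leftarrow0$
\WHILE{the FGP has $\Reg(\Pi^n,w)>\eps$ for some $w\in\W$}
\STATE $w_{n+1}\leftarrow$ any such task
\STATE $(\pi^{n+1},\hat\psi^{n+1})\leftarrow$ a solution of $w_{n+1}$ to accuracy $\delta=(1-\gamma)\eps/16$
\STATE $\Pi^{n+1}\leftarrow\Pi^n$ with $\pi^{n+1}$ appended, $n\leftarrow n+1$
\ENDWHILE
\STATE \textbf{return} $\Pi^n$
\end{algorithmic}
\end{algorithm}

During the loop, the FGP can be worse than its constituents. Its final guarantee holds because the adversary has no bad task left. A set improving rule cannot benefit from this, since it must be safe in every MDP that is consistent with the SFs it sees.

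\subsection{Theoretical analysis}

Fix a real number $p$ such that
\begin{equation}\label{eq:p}
p\ge4\qquad\text{and}\qquad\gamma^pK\le1/e,\qquad\text{where }K=10^4Ap^2\ln(Ap).
\end{equation}
With $H=1/(1-\gamma)$, one can take $p=O(H\log(AH))$. For fixed $\gamma$ and $A\to\infty$, one can take $p=(1+o(1))p_0$, where $p_0=\ln A/\ln(1/\gamma)$.

\begin{theorem}[Few policies suffice]\label{thm:main}
In any MDP, let $w_1,\dots,w_T$ be any tasks, each solved to accuracy $\delta$, and let $\Pi^t$ contain the first $t$ solutions. Then the FGP satisfies
\begin{equation}\label{eq:main}
\frac1T\sum_{t=1}^T\Reg(\Pi^{t-1},w_t)\le\frac{8\delta}{1-\gamma}+21p^2\Big(\frac{A\kappa}{T}\Big)^{1/p}.
\end{equation}
Consequently, Algorithm~\ref{alg} stops with at most $A\kappa\,(42p^2/\eps)^p$ policies, and the resulting FGP is $\eps$-optimal for every task in $\W$.
\end{theorem}

This is $O(\eps^{-p}\log d)$ policies in the tabular setting, $O(\eps^{-p})$ in the Euclidean setting, and $O(\eps^{-p}d)$ for arbitrary features. The constants depend only on $\gamma$ and $A$.

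The theorem follows from a structural fact about optimal control. Let $\Q$ be the class of all functions $w\mapsto Q^*_w(s,a)$, over all state-action pairs of all MDPs with discount $\gamma$, at most $A$ actions and features in $\Phi$. These functions are built from infinitely many alternating maxima and expectations. Even so, they are only polynomially harder to learn than the one-step rewards.

\begin{theorem}[Bellman contraction of complexity]\label{thm:contraction}
For a class $\F$, let $\mathcal{B}\F$ consist of all countable mixtures of functions $(1-\gamma)r+\gamma\max(f_1,\dots,f_A)$ with $r\in\F_0$ and $f_1,\dots,f_A\in\F$. Then
\[
|\mathcal{B}\F|_p\le(1-\gamma)\kappa^{1/p}+e^{-1/p}|\F|_p,
\qquad\text{and}\qquad
|\Q|_p\le(1-\gamma)(p+1)\kappa^{1/p}.
\]
\end{theorem}

Because \eqref{eq:main} holds for all sequences, an agent that receives its tasks in a stream does not have to detect its failures.

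\begin{corollary}[Learning without a search]\label{cor}
Suppose $T$ tasks arrive in turn, each chosen by an adversary who sees the past. The agent attempts each task with its FGP. Then, independently with probability $n/T$, it solves the task to accuracy $\delta$ and stores the solution. It stores $n$ policies in expectation, and its expected average regret is at most $8\delta/(1-\gamma)+21p^2(A\kappa/n)^{1/p}$.
\end{corollary}

For a guarantee on all rewards at once, the training tasks have to depend on the environment.

\begin{theorem}[Necessity of adaptive rewards]\label{thm:oblivious}
Consider the tabular setting with $d\ge2k+2$. Draw $n\le\frac14e^{k/8}$ tasks from any joint distribution that does not depend on the MDP. Let $\Pi^n$ be their optimal policies, with exact SFs and with ties broken toward the first action. For every local rule there is an MDP with $A=2$ in which the worst case regret is at least $\gamma^3/64$ with probability at least $1/4$.
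\end{theorem}

Finally, no local rule can do much better than the FGP in Algorithm~\ref{alg}.

\begin{theorem}[Impossibility result]\label{thm:lower}
Consider the tabular setting with $d\ge2^{k+1}A^L+2$, where $k\ge1$ and $L\ge0$. For every local rule there are an MDP and a sequence of $kA^L$ tasks such that, given optimal policies and exact SFs for all earlier tasks, the rule has regret at least $\gamma^{L+3}/8$ on each task. For $k=1$ the same holds in the Euclidean setting with regret $\gamma^{L+3}/16$.
\end{theorem}

For small $\eps$, take the largest $L$ with $\gamma^{L+3}/16>\eps$, so that $A^L=\Theta(\eps^{-p_0})$. If $d\ge64A^{2L}$, we can take $k\ge\frac12\log_2d$. An adversary can therefore force $\Omega(\eps^{-p_0}\log d)$ iterations in the tabular setting and $\Omega(\eps^{-p_0})$ in the Euclidean setting. This completes Table~\ref{tab} and shows that the exponential dependence on the horizon is necessary.

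\section{Conclusion}

For a fixed horizon, number of actions and accuracy, logarithmically many policies are enough to act near-optimally on all bounded rewards over $d$ one-hot features. To get below an exponential number, a local agent must choose its training rewards adaptively, and it must give up the unconditional guarantee of set improvement.

These results concern what is possible in principle, and the constants are far from practical. The general forecaster is defined by a minimax potential that we do not know how to compute efficiently. Appendix~\ref{app:explicit} gives an explicit one for the tabular setting, whose running time is a polynomial in $d$ of large degree. A practical forecaster, an efficient search for bad rewards, and the exact exponent between $p_0$ and $p$ remain open.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{The complexity of optimal values}

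A \emph{learner} keeps a list of \emph{corrections} $(w,\sigma)\in\W\times\{\pm1\}$, and uses this list to predict a number $\hat y$ for any task. A correction $(w,\sigma)$ is \emph{valid for $f$ at margin $\alpha$} if $\sigma(f(w)-\hat y)>\alpha$, where $\hat y$ is the prediction for $w$ just before the correction.

\begin{lemma}[Learning from signs]\label{lem:sign}
Let $|\F|_p\le B$ and $\alpha>0$. There is a deterministic learner such that, for each $f\in\F$, every sequence of corrections valid for $f$ at margin $\alpha$ has length at most $(B/\alpha)^p$.
\end{lemma}

\begin{proof}
Let $m=\lfloor(B/\alpha)^p\rfloor+1$, so that $\Rad_m(\F)\le Bm^{1-1/p}<\alpha m$. For a list $c=(w_i,\sigma_i)_{i\le k}$ with $k\le m$, define
\[
U(c)=\sup\ \E\sup_{f\in\F}\sum_{i=1}^m\sigma_if(w_i).
\]
Here the first $k$ pairs are given by $c$, the remaining signs are random, and the outer supremum is over predictable choices of the remaining tasks.

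For $k<m$ and a task $w$, let $U_\pm$ be the potential of $c$ with $(w,\pm1)$ appended. Since $w$ is one possible choice of the next task, $(U_++U_-)/2\le U(c)$. The learner predicts $\hat y=(U_+-U_-)/2$, so that $U_\sigma\le U(c)+\sigma\hat y$ for both signs. With $m$ or more corrections it predicts $0$.

After $m$ corrections valid for $f$, with resulting list $c$, we would have
\[
\sum_i\sigma_if(w_i)\le U(c)\le U(\emptyset)+\sum_i\sigma_i\hat y_i .
\]
As $U(\emptyset)=\Rad_m(\F)$, this gives $\alpha m<\Rad_m(\F)$, a contradiction.
\end{proof}

The next lemma is the main step. Its constant $K^{1/p}$ tends to one as $p$ grows.

\begin{lemma}[Maxima]\label{lem:max}
Let $p\ge4$ and $\mathcal{G}=\{\max(f_1,\dots,f_A):f_a\in\F\}$. Then $|\mathcal G|_p\le K^{1/p}|\F|_p$.
\end{lemma}

\begin{proof}
Fix $B>|\F|_p$, a length $T$, and predictable tasks $w_1,\dots,w_T$. For $j\ge0$ put
\[
\lambda=3600p^2\ln(Ap),\qquad
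\alpha_j=2^jB\Big(\frac{A\lambda}{T}\Big)^{1/p},\qquad
M_j=A\Big(\frac B{\alpha_j}\Big)^p=\frac{T}{\lambda2^{jp}}.
\]
Let $\ell=\ln(4eA\lambda)$. Since $Ap\ge8$, we have $4\le\ell\le10.6+3\ln(Ap)\le8.1\ln(Ap)$.

\textbf{Covers.} A \emph{word of level $j$} is a string with exactly $T$ symbols ``next'' and exactly $m_j=\lfloor M_j\rfloor$ symbols from $\{1,\dots,A\}\times\{\pm1\}$. To decode a word, start $A$ copies of the learner of Lemma~\ref{lem:sign} with margin $\alpha_j$, set $t=1$, and read from left to right. The symbol $(a,\pm1)$ gives copy $a$ the correction $(w_t,\pm1)$. The symbol ``next'' outputs the largest of the $A$ current predictions for $w_t$ and increases $t$. Symbols after the last ``next'' are ignored. For a fixed word, the $t$-th output depends only on $w_1,\dots,w_t$, so the output sequence is predictable.

Fix the signs $\sigma_1,\dots,\sigma_T$ and a function $g=\max_af_a\in\mathcal G$. At each time $t$, correct each copy $a$ repeatedly until its prediction is within $\alpha_j$ of $f_a(w_t)$. These corrections are valid, so there are at most $m_j$ of them in total. After padding at the end, we obtain a word of level $j$ whose outputs satisfy
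\begin{equation}\label{eq:cover}
|u^j_t-g(w_t)|\le\alpha_j\qquad\text{for all }t\le T.
\end{equation}
The number of words is $N_j=\binom{T+m_j}{m_j}(2A)^{m_j}$, which is nonincreasing in $j$. We have $m_j\le M_j\le T$, and $m\mapsto m\ln(4eAT/m)$ increases from $0$ on $(0,T]$. Hence
\begin{equation}\label{eq:count}
\ln N_j\le M_j\ln\frac{4eAT}{M_j}
=\frac{T(\ell+jp\ln2)}{\lambda2^{jp}}
\le\frac{T\ell}{\lambda}\,2^{-3jp/4}\le\frac{T\ell}{\lambda}\,8^{-j},
\end{equation}
where we used $\ell\ge4$, $1+x\le e^x$ and $p\ge4$.

\textbf{Chaining.} Choose $J$ with $M_J<1$. There is only one word of level $J$, so $u^J$ is a fixed predictable sequence and $\E\sum_t\sigma_tu^J_t=0$. By \eqref{eq:cover},
\[
\sum_t\sigma_tg(w_t)\le\alpha_0T+\sum_{j<J}\sum_t\sigma_t(u^j_t-u_t^{j+1})+\sum_t\sigma_tu^J_t,
\qquad|u^j_t-u^{j+1}_t|\le3\alpha_j .
\]
For every pair of words of levels $j$ and $j+1$, clip the difference of their outputs to $[-3\alpha_j,3\alpha_j]$. This gives at most $N_j^2$ bounded predictable sequences, and it does not change the differences in the display. Take the supremum over $g$ and then the expectation. By \eqref{eq:max} and \eqref{eq:count},
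\[
\E\sup_{g\in\mathcal G}\sum_t\sigma_tg(w_t)
\le\alpha_0T+\sum_{j\ge0}6\alpha_j\sqrt{T\ln N_j}
\le\alpha_0T\Big(1+6\sqrt{\ell/\lambda}\sum_{j\ge0}2^{-j/2}\Big).
\]
The bracket is at most $1+21\sqrt{8.1/3600}\,/p\le1+1/p\le e^{1/p}$. Thus $\Rad_T(\mathcal G)\le(eA\lambda)^{1/p}BT^{1-1/p}$. Since $eA\lambda\le K$, the lemma follows by letting $B$ decrease to $|\F|_p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:contraction}]
We have $\Rad_T(\F_0)\le T\min\{1,\sqrt{\kappa/T}\}\le T(\kappa/T)^{1/p}$, so $|\F_0|_p\le\kappa^{1/p}$. The sum $\sum_t\sigma_tf(w_t)$ is linear in $f$. Hence $\Rad_T$ is subadditive, positively homogeneous, and unchanged by taking mixtures. Lemma~\ref{lem:max} now gives
\[
|\mathcal B\F|_p\le(1-\gamma)\kappa^{1/p}+\gamma K^{1/p}|\F|_p,
\]
and $\gamma K^{1/p}\le e^{-1/p}$ by \eqref{eq:p}.

Let $\Q_0=\{0\}$ and $\Q_{h+1}=\mathcal B\Q_h$. Since $1-e^{-1/p}\ge1/(p+1)$, induction gives $|\Q_h|_p\le(1-\gamma)(p+1)\kappa^{1/p}$. In any MDP, the $h$-th iterate of value iteration from zero, evaluated at $(s,a)$ and viewed as a function of $w$, belongs to $\Q_h$. It is within $\gamma^h$ of $Q^*_w(s,a)$. Therefore $\Rad_T(\Q)\le\Rad_T(\Q_h)+\gamma^hT$, and we let $h\to\infty$.
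\end{proof}

\subsection{From forecasts to regret}

From now on let $B=(p+1)\kappa^{1/p}$, so that $|\Q|_p\le B$.

\begin{lemma}[The forecaster]\label{lem:forecast}
For each $\delta\ge0$ there is a forecaster with the following property. Let $f\in\Q$, let $w_1,w_2,\dots$ be any tasks, and let $|y_t-f(w_t)|\le\delta$. Put
\[
e_t=\max\big\{0,\ |\hat f((w_i,y_i)_{i<t};w_t)-f(w_t)|-4\delta\big\}.
\]
Then for every $x>0$, at most $(5B/x)^p$ indices $t$ have $e_t>x$.
\end{lemma}

\begin{proof}
For each $j\ge1$, take the learner of Lemma~\ref{lem:sign} for $\Q$ with margin $2^{-j}$, and run it through the list in order. If its prediction $\hat y$ for $w_i$ has $|y_i-\hat y|>2^{-j}+\delta$, give it the correction $(w_i,\operatorname{sign}(y_i-\hat y))$. This correction is valid for $f$.

For a new task, let $I_j$ be the closed interval of radius $2^{-j}+2\delta$ around the prediction of learner $j$, and let $I_0=[-1,1]$. The forecast is the midpoint of the smallest nonempty set among $I_0\cap\dots\cap I_j$, $0\le j\le\infty$. This set exists by compactness.

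If $f(w_t)\notin I_i$ for some $i\ge1$, then learner $i$ is corrected on the pair $(w_t,y_t)$. So $f(w_t)\in I_0\cap\dots\cap I_j$ for all but $\sum_{i=1}^j(2^iB)^p\le2(2^jB)^p$ indices $t$. Whenever this inclusion holds, the forecast also lies in $I_j$, and so $e_t\le2\cdot2^{-j}$. For $x<2$, choose $j\ge1$ with $2\cdot2^{-j}\le x<4\cdot2^{-j}$. The number of indices with $e_t>x$ is then at most $2(4B/x)^p\le(5B/x)^p$. For $x\ge2$ there are none.
\end{proof}

Different tasks lead the agent to different states. We couple these trajectories by a \emph{trajectory tree} \citep{kearns1999}. Draw its root from $D$, and give each node $s$ one child per action $a$, drawn independently from $P(\cdot|s,a)$. Following any policy down the tree produces a trajectory with the correct law. Let $X_h$ be the collection of state-action pairs at depth $h$. It has at most $A^{h+1}$ members, and its law depends on neither the policy nor the task.

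\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Delta_t(s,a)$ be the absolute error of the forecast of $Q^*_{w_t}(s,a)$ made from $\Pi^{t-1}$. A greedy action at $s$ is suboptimal by at most $2\max_a\Delta_t(s,a)$. Unrolling the Bellman equation along the trajectory of the FGP gives
\begin{equation}\label{eq:pd}
\Reg(\Pi^{t-1},w_t)=\sum_{h\ge0}\gamma^h\,\E\big[V^*_{w_t}(s_h)-Q^*_{w_t}(s_h,a_h)\big]
\le2\sum_{h\ge0}\gamma^h\,\E\max_{(s,a)\in X_h}\Delta_t(s,a).
\end{equation}
We use one tree for all $t$. Fix this tree and a depth $h$, and let $Z_t=\max\{0,\max_{X_h}\Delta_t-4\delta\}$. Lemma~\ref{lem:forecast} applies to each pair in $X_h$, so at most $A^{h+1}(5B/x)^p$ of the $Z_t$ exceed $x$. The $i$-th largest $Z_t$ is therefore at most $5B(A^{h+1}/i)^{1/p}$. Since $\sum_{i\le T}i^{-1/p}\le\frac43T^{1-1/p}$,
\[
\sum_{t\le T}\max_{X_h}\Delta_t\le4\delta T+\tfrac{20}{3}BA^{(h+1)/p}T^{1-1/p}.
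\]
By \eqref{eq:p}, $\gamma A^{1/p}\le e^{-1/p}$, so $\sum_h(\gamma A^{1/p})^h\le p+1$. Summing \eqref{eq:pd} over $t$ yields
\[
\frac1T\sum_{t\le T}\Reg(\Pi^{t-1},w_t)\le\frac{8\delta}{1-\gamma}+\frac{40}{3}(p+1)^2\Big(\frac{A\kappa}T\Big)^{1/p}.
\]
This implies \eqref{eq:main} because $p+1\le5p/4$. If Algorithm~\ref{alg} performs $T\ge1$ iterations, the left side exceeds $\eps$ and the first term on the right equals $\eps/2$. Hence $T<A\kappa(42p^2/\eps)^p$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $N$ be the number of solved tasks. Applying \eqref{eq:main} to these tasks alone bounds their total regret by $8\delta N/(1-\gamma)+21p^2(A\kappa)^{1/p}N^{1-1/p}$. The decision to solve a task is independent of the regret on it, so the expectation of this total is $n/T$ times the expected regret of the whole stream. Now use $\E N=n$ and $\E N^{1-1/p}\le n^{1-1/p}$.
\end{proof}

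\begin{proof}[Proof of Lemma~\ref{lem:smp}]
In the tabular setting, divide $\W$ into $\lceil2/\eps\rceil^d$ cubes of side at most $\eps$, and solve the task at each center. Replacing a task by its center changes the value of every policy by at most $\eps/2$.

In the Euclidean setting, let $\Psi$ be the set of all vectors $\psi^\pi$, and let $g$ be a standard Gaussian vector. Under the reward $g\cdot\phi$, the expected reward of any policy at step $h$ is at most the expected maximum over the transitions leaving depth $h$ of the trajectory tree. There are at most $A^{h+1}$ of these. The Gaussian maximal inequality and Jensen's inequality give
\[
\E\sup_{\psi\in\Psi}g\cdot\psi\le(1-\gamma)\sum_h\gamma^h\sqrt{2(h+1)\ln A}\le\sqrt{2\ln A/(1-\gamma)}.
\]
Sudakov's inequality \citep[Section 7.4]{vershynin2018} states that $\Psi$ has an $\eps$-net whose size $N$ satisfies $\eps\sqrt{\ln N}\le C'\,\E\sup_{\psi\in\Psi}g\cdot\psi$, for an absolute constant $C'$. Take one policy for each point of the net.
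\end{proof}

\subsection{Lower bounds}

Each MDP below starts at a fixed root and reaches an absorbing \emph{terminal} state at a fixed time $h$. Every terminal has its own one-hot feature, which it emits at each step. All other states share one further feature. The SFs at the root are thus determined by the law of the terminal. Our test tasks are zero wherever they are not specified, so a policy's value is $\gamma^h$ times the expected reward of its terminal. The first action of a local rule depends only on the tasks and on the policies and SFs at the root. We call these the \emph{root data}.

We use two gadgets with contexts $j\in[k]$ and terminals $(j,b)$, $b\in\{\pm1\}$. Each is entered at a uniformly random context. In both, action $b$ at context $j$ leads to $(j,b)$ with probability $1/2$. With the remaining probability:
\begin{itemize}
\item the gadget $G$ moves to a uniformly random terminal;
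\item the gadget $G_\sigma$, for $\sigma\in\{\pm1\}^k$, moves to $(j',-b\sigma_j\sigma_{j'})$ with $j'$ uniform.
\end{itemize}
Under the terminal reward $r_\sigma(j,b)=\sigma_jb$, action $b$ at context $j$ earns $\sigma_jb/2$ in $G$ and $0$ in $G_\sigma$. So the best policy earns $1/2$ in $G$, while every policy earns $0$ in $G_\sigma$.

\begin{proof}[Proof of Theorem~\ref{thm:sip}]
In the MDP $M$, root actions $0$ and $1$ lead to disjoint copies of $G$, and terminals are reached at time $2$. Fix the set of policies. By symmetry we may assume that $\pi^1$ takes action $0$ with probability at least $1/2$. For part (a), set $\delta=1/12$.

Let $x^i_j\in[-1,1]$ be the mean action of $\pi^i$ at context $j$ of copy $1$, and let $\rho_i=\frac1k\sum_j\sigma_jx^i_j$. For uniform $\sigma$, Hoeffding's inequality gives $\Pr(|\rho_i|>\delta)\le2e^{-\delta^2k/2}$. By the bound on $n$, we can fix $\sigma$ with $|\rho_i|\le\delta$ for all $i$.

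Let $w$ equal $1/4$ on the terminals of copy $0$ and $r_\sigma$ on those of copy $1$. Let $q$ be the probability that the rule takes action $0$ on this task. Its regret in $M$ is at least $\gamma^2q/4$, so it suffices to show that $q\ge1/4$.

\textbf{Part (a).} Form $M'$ by replacing the contexts of copy $1$ with a single state that has $n$ actions. Action $i$ reproduces the terminal law of $\pi^i$ in copy $1$ of $M$, and we let $\pi^i$ take action $i$ there. The root data are unchanged, so $q$ is unchanged. Action $i$ earns $\rho_i/2\in[-1/24,1/24]$. Set improvement in $M'$ gives
\[
\gamma^2\Big(\frac q4+\frac1{24}\Big)\ge v^{\pi^1}_w\ge\gamma^2\Big(\frac18-\frac1{48}\Big),
\]
that is, $q\ge1/4$. In the Euclidean setting, apply the same argument to $w/(2\sqrt k)$, whose norm is at most $1$.

\textbf{Part (b).} Form $M''$ by replacing copy $1$ with $G_\sigma$, and keep the same policies. Under $\pi^i$, the second branch of $G_\sigma$ reaches $(j',b')$ with probability $(1-\rho_i\sigma_{j'}b')/(2k)$. The terminal laws of $\pi^i$ in $G$ and $G_\sigma$ therefore differ by $|\rho_i|/2\le\delta$ in $\ell_1$. So the root data of $M$ are admissible estimates in $M''$. Give them to the rule, with exact SFs at the other states. Its value in $M''$ is then $\gamma^2q/4$, while $\pi^1$ has value at least $\gamma^2/8$. Hence $q/4\ge1/8-1/16$.
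\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oblivious}]
For $\sigma\in\{\pm1\}^k$ and $z\in\{0,1\}$, define $M_{\sigma,z}$ as follows. One root action leads to a \emph{safe} terminal, and the other to a state $u$. The first action at $u$ enters $G_\sigma$. The second leads, with probability $z/16$, to $(j,\sigma_j)$ with $j$ uniform, and otherwise to a uniform terminal of $G_\sigma$. Insert forced steps so that all terminals are reached at time $3$.

Consider any task $w$. The reward of the shared feature adds the same constant to all policies, so we ignore it. Let $\bar w$ be the mean of $w$ over the terminals of $G_\sigma$, and put
\[
c_j=\tfrac12\big(w(j,1)-w(j,-1)\big),\qquad\rho=\tfrac1k\sum\nolimits_j\sigma_jc_j.
\]
Action $b$ at context $j$ earns $\frac14(w(j,1)+w(j,-1))+\frac12\bar w+\frac b2(c_j-\sigma_j\rho)$. Under optimal play, the two actions at $u$ therefore earn
\[
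\bar w+\frac1{2k}\sum_j|c_j-\sigma_j\rho|\qquad\text{and}\qquad\bar w+\frac{z\rho}{16}.
\]
Let $\xi_j=1$ if $c_j\ge0$ and $\xi_j=-1$ otherwise. Call $w$ \emph{balanced} if $|\sum_j\sigma_j\xi_j|\le k/2$. For a balanced task, $\sigma_j\xi_j$ takes each sign at least $k/4$ times. So at least $k/4$ indices have $\sigma_jc_j\rho\le0$, and each of them has $|c_j-\sigma_j\rho|\ge|\rho|$. The first action at $u$ then earns at least $\bar w+|\rho|/8$, and it is chosen for both values of $z$.

For uniform $\sigma$, a given task is unbalanced with probability at most $2e^{-k/8}$. By a union bound and averaging, there is a $\sigma$ for which all training tasks are balanced with probability at least $1/2$. On that event, $M_{\sigma,0}$ and $M_{\sigma,1}$ have the same root data.

Now test with reward $r_\sigma$ on the gadget and $1/32$ on the safe terminal. Going to $u$ earns $z/16$ under optimal play. If the rule goes to $u$ with probability $q$, its regret is at least $\gamma^3q/32$ when $z=0$ and at least $\gamma^3(1-q)/32$ when $z=1$. One of these is at least $\gamma^3/64$. So for one fixed $z$, this regret occurs with probability at least $1/4$.
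\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
One root action leads to a safe terminal. The other leads to a deterministic $A$-ary tree of depth $L$. Each leaf $l$ has a hidden vector $z^l\in\{\pm1\}^k$ and moves to a context $(l,x)$, with $x$ uniform in $\{\pm1\}^k$. At this context, action $0$ leads to the terminal $(l,0,x)$. Action $1$ leads to $(l,1,y)$, where $y_j=x_jz^l_j$ for all $j$. With forced steps before the safe terminal, all terminals are reached at time $L+3$.

There is one task for each pair $(l,j)$ with $j\in[k]$. It pays $1/2$ at the safe terminal, $x_j$ at $(l,0,x)$ and $y_j/2$ at $(l,1,y)$. At context $(l,x)$, the unique optimal action is $0$ if $x_j=1$ and $1$ otherwise. Leaf $l$ thus earns $1/2-z^l_j/4$, and every other leaf earns $0$. Once in the tree, an optimal policy goes to $l$. Its terminal law is the equal mixture of the uniform distributions on
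\[
\{(l,0,x):x_j=1\}\qquad\text{and}\qquad\{(l,1,y):y_j=-z^l_j\}.
\]
So the root data of this policy depend on the hidden vectors only through the bit $z^l_j$.

Present the $kA^L$ tasks in any order, and fix their bits in the same order. The distribution of the rule's first action on task $(l,j)$ depends only on bits already fixed. If it enters the tree with probability at least $1/2$, set $z^l_j=1$. Otherwise set $z^l_j=-1$. In either case, with probability at least $1/2$ it takes a root action that loses $\gamma^{L+3}/4$. For $k=1$ each task has squared norm $11/4$, so halving the tasks gives the Euclidean statement.
\end{proof}

\section{An explicit forecaster}\label{app:explicit}

In the tabular setting, sparse sampling \citep{kearns2002} and multiplicative weights give a forecaster that can be computed directly, at the cost of a worse dependence on $\eps$.

\begin{theorem}[Polynomial time composition]
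Fix $\gamma$, $A$ and $\eps$. In the tabular setting there is a forecaster with which Algorithm~\ref{alg} stops after $O(\log d)$ iterations and the FGP chooses each action with $d^{O(1)}$ real operations.
\end{theorem}

\begin{proof}
Let $\delta=(1-\gamma)\eps/16$. Choose $L\ge1$ with $\gamma^L\le\delta/2$, and let $m=\lceil4L^2A^L/\delta^2\rceil$. Duplicate actions so that each state has exactly $A$.

\textbf{Representation.} Define $\hat Q_0=0$ and
\[
\hat Q_h(s,a)=\frac1m\sum_{i=1}^m\Big[(1-\gamma)w(\theta_i)+\gamma\max_b\hat Q_{h-1}(s_i,b)\Big].
\]
Here $s_i\sim P(\cdot|s,a)$, the index $\theta_i\in[d]$ is drawn from the probability vector $\phi(s,a,s_i)$, and every recursive call uses fresh samples. Let $\rho_h$ be the largest root mean square error of $\hat Q_h$ relative to the $h$-th iterate of value iteration. The $m$ terms are independent and lie in $[-1,1]$, so the variance is at most $1/m$. The bias is at most $\sqrt A\rho_{h-1}$. Hence $\rho_h\le m^{-1/2}+\sqrt A\rho_{h-1}$, and $\rho_L\le LA^{L/2}/\sqrt m\le\delta/2$.

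The estimate $\hat Q_L(s,a)$ is a fixed function $F(w,\theta)\in[-1,1]$ of the task and of the list $\theta\in[d]^k$ of sampled indices, where $k\le L(mA)^L$. The law $\mu$ of $\theta$ depends on the MDP and on $(s,a)$, but not on $w$. We have shown that $|\E_\mu F(w,\theta)-Q^*_w(s,a)|\le\delta$ for all $w$. The sampling serves only to prove that $\mu$ exists.

\textbf{Forecaster.} Start with the uniform distribution $\nu$ on $[d]^k$, and forecast $\hat y=\E_\nu F(w,\theta)$. On a pair $(w_i,y_i)$ with $|y_i-\hat y|>3\delta$, let $\sigma=\operatorname{sign}(y_i-\hat y)$, multiply $\nu(\theta)$ by $e^{\delta\sigma F(w_i,\theta)}$, and normalize. At such an update, $\sigma(\E_\mu F-\hat y)>\delta$. By Hoeffding's lemma, $\mathrm{KL}(\mu\|\nu)$ changes by
\[
-\delta\sigma\E_\mu F+\ln\E_\nu e^{\delta\sigma F}\le-\delta\sigma(\E_\mu F-\hat y)+\delta^2/2<-\delta^2/2 .
\]
It starts at no more than $k\ln d$, so there are at most $N=2k\ln d/\delta^2$ updates. The forecast error is at most $4\delta$ on rounds without an update, and at most $2$ always.

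\textbf{Regret.} For $h<L$ we get $\sum_{t\le T}\max_{X_h}\Delta_t\le4\delta T+2A^LN$, and for $h\ge L$ this sum is at most $2T$. By \eqref{eq:pd}, after $T$ iterations of Algorithm~\ref{alg},
\[
\eps T\le\frac{(8\delta+4\gamma^L)T}{1-\gamma}+4LA^LN\le\frac58\eps T+4LA^LN .
\]
Thus $T\le11LA^LN/\eps=O(\log d)$. Choosing an action requires replaying the list once for each action, which takes $O(A(T+1)kd^k)$ operations.
\end{proof}

\end{document}
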